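# CONVERGENCE OF THE INEXACT BOOSTED DIFFERENCE OF CONVEX ALGORITHM BEYOND THE KURDYKA–ŁOJASIEWICZ PROPERTY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Inexact Boosted Difference of Convex Algorithm (iBDCA) for the difference of two strongly convex functions. Suppose that the iterates have a cluster point near which the first function has a Lipschitz gradient. Existing theorems obtain convergence of the whole sequence from a Kurdyka–Łojasiewicz (KL) inequality around that point. We prove that the inequality is needed only where the sublevel sets of the objective have no exterior tangent ball of a fixed radius. Under this weaker hypothesis, the iterates converge to a stationary point with finite length. For a quasiconvex objective that has a minimizer, with a globally Lipschitz gradient of the first function, neither a KL inequality nor a cluster point has to be assumed. An example shows that the radius cannot be allowed to tend to zero with the objective gap, however slowly. The main tool is a dimension-dependent length bound for approximate projections onto nested convex sets, valid for every approximation factor.

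**Keywords:** boosted DC algorithm; finite length; Kurdyka–Łojasiewicz inequality; nested convex sets; quasiconvexity; relative errors

## 1. Introduction

We consider the *Difference of Convex* (DC) program

$$(\mathcal P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \phi(x):=g(x)-h(x),$$

where $g,h:\mathbb R^n\to\mathbb R$ are strongly convex with modulus $\rho>0$, $g$ is continuously differentiable, and $\inf\phi>-\infty$.

The *Boosted DC Algorithm* of Aragón-Artacho et al. (2018) follows each convex subproblem with a line search. In the inexact version of Bui et al. (2026), $h$ is differentiable, and the subproblem at $x_k$ is solved only until

$$\|\nabla g(y_k)-\nabla h(x_k)\|\le\frac\rho2\|y_k-x_k\|. \tag{1.1}$$

Their main result, Theorem 3.6, assumes that $\nabla g$ is Lipschitz, that $\phi$ has the Łojasiewicz property, and that $\{x_k\}$ has a cluster point. It concludes that $\{x_k\}$ converges, with rates determined by the Łojasiewicz exponent.

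Related theorems allow a nonsmooth component (Aragón-Artacho & Vuong, 2020; Li et al., 2026), a nonmonotone line search (Ferreira et al., 2021), or inexact DC steps in Hilbert spaces (Khanh et al., 2026). All of them derive whole-sequence convergence from an inequality of KL type. Without one, Ferreira et al. (2024) show that the cluster points of an inexact boosted method are critical. The KL hypothesis is a real restriction, since it fails for some $C^2$ convex functions on $\mathbb R^2$ (Bolte et al., 2010).

For quasiconvex functions there are two classical alternatives. Fejér-type arguments handle exact gradient steps (Kiwiel & Murty, 1996), and in convex problems they tolerate summable errors and summable changes of metric (Combettes & Vũ, 2013). The error bounds in (1.1), however, are summable only if the sequence has finite length. The second alternative is the length bound for steepest descent and self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015). Its relaxation by Daniilidis et al. (2019) requires a relaxation parameter below $1/n$. The directions of iBDCA may form a large acute angle with $-\nabla\phi$, so neither approach applies directly.

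Our main result, Theorem 3.5, requires the KL inequality only at points where the sublevel set has no exterior tangent ball of a fixed radius. We keep the cluster point assumption and ask that $\nabla g$ be Lipschitz near that point. The hypothesis covers KL functions, quasiconvex functions, and compositions of differentiable quasiconvex functions with smooth submersions. We also allow a nonsmooth $h$ and any tolerance below $\rho$ in (1.1). To our knowledge, convergence under (1.1) without a KL assumption is new even when $\phi$ is convex.

Section 2 introduces the hypothesis. Section 3 proves the length bound and the convergence theorem, and then treats quasiconvex objectives and a counterexample. Section 4 concludes.

## 2. Preliminaries and Notation

We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\partial h$ for the convex subdifferential, and

$$\partial\phi(x):=\nabla g(x)-\partial h(x).$$

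A point $x$ is *stationary* if $0\in\partial\phi(x)$. A function is *quasiconvex* if its sublevel sets are convex. Both $\nabla g$ and $\partial h$ are strongly monotone with modulus $\rho$.

Throughout, $U$ is an open ball or $\mathbb R^n$. If $\nabla g$ is $L$-Lipschitz on $U$, then $L\ge\rho$, and the descent lemma for $g$ together with the convexity of $h$ gives

$$\phi(p)\le\phi(x)+\langle e,p-x\rangle+\frac L2\|p-x\|^2\qquad(x,p\in U,\ e\in\partial\phi(x)). \tag{2.1}$$

**Definition 2.1.** Let $M\ge0$, $x\in U$ and $e\in\partial\phi(x)$. The pair $(x,e)$ satisfies the *exterior ball inequality* if

$$\langle e,p-x\rangle\le M\|e\|\,\|p-x\|^2\quad\text{for all }p\in U\text{ with }\phi(p)<\phi(x). \tag{E}$$

For $e\ne0$ and $M>0$, this says that these points $p$ avoid the open ball of radius $1/(2M)$ centered at $x+e/(2M\|e\|)$. It places no lower bound on $\|e\|$.

**Definition 2.2.** The function $\phi$ has the *relaxed KL property* at $x^*$ if there are an open ball $U$ centered at $x^*$, constants $M\ge0$ and $\eta>0$, and a function $\psi:[0,\eta)\to\mathbb R$ with the following properties.

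1. $\psi$ is continuous, concave, nondecreasing and differentiable on $(0,\eta)$, and $\psi(0)=0$. The choice $\psi\equiv0$ is allowed.
2. Every pair $(x,e)$ with $x\in U$, $0<\phi(x)-\phi(x^*)<\eta$ and $e\in\partial\phi(x)$ satisfies (E) or

$$\psi'\big(\phi(x)-\phi(x^*)\big)\,\|e\|\ge1. \tag{KL}$$

The *KL property*, called strong when $h$ is nonsmooth, requires (KL) for all these pairs. The *Łojasiewicz property with exponent* $\theta\in[0,1)$ is its special case in which $\psi$ is a multiple of $t^{1-\theta}$. Both imply the relaxed property. The next proposition gives two further sufficient conditions.

**Proposition 2.3.** Let $\nabla g$ be Lipschitz near $x^*$. Then $\phi$ has the relaxed KL property at $x^*$, with $\psi\equiv0$, in each of the following cases:

1. $\phi$ is quasiconvex on a ball around $x^*$. Here one can take $M=0$.
2. $\phi=f\circ F$ near $x^*$, where $f:\mathbb R^m\to\mathbb R$ is differentiable and quasiconvex, $F$ has a Lipschitz derivative, and $F'(x^*)$ is surjective.

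*Proof.* In the first case, suppose that $\phi(p)<\phi(x)$ and $\langle e,p-x\rangle>0$. By (2.1), the point $p'=x-t(p-x)$ satisfies $\phi(p')<\phi(x)$ for small $t>0$. Since $x\in[p',p]$, this contradicts quasiconvexity.

In the second case, $\phi$ is differentiable near $x^*$, so $\partial\phi(x)=\{F'(x)^\top v\}$ with $v=\nabla f(F(x))$. On a small ball, $F'$ has a Lipschitz constant $L_F$, and $\|F'(x)^\top v\|\ge c_F\|v\|$ for some $c_F>0$. If $\phi(p)<\phi(x)$, quasiconvexity gives $\langle v,F(p)-F(x)\rangle\le0$. Hence

$$\langle\nabla\phi(x),p-x\rangle\le\frac{L_F}2\|v\|\|p-x\|^2\le\frac{L_F}{2c_F}\|\nabla\phi(x)\|\|p-x\|^2.\qquad\square$$

The convex example of Bolte et al. (2010) therefore shows that the relaxed property is strictly weaker than the KL property.

We also need an elementary separation lemma.

**Lemma 2.4.** For every $B\ge1$ there is $\gamma=\gamma(n,B)\in(0,\frac12]$ with the following property. Let $v_1,\dots,v_q\in\mathbb B(0,B)$ and unit vectors $\nu_1,\dots,\nu_q$ satisfy

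$$\langle\nu_l,v_l\rangle\ge\tfrac12\ \text{ for all }l,\qquad\langle\nu_l,v_{l'}\rangle\ge-\gamma\ \text{ for }l<l'.$$

Then some unit vector $w$ satisfies $\langle w,v_l\rangle\ge\gamma$ for all $l$.

*Proof.* It suffices to show that the point of least norm in $\operatorname{conv}\{v_l\}$ has norm at least $\gamma$, since its direction then serves as $w$.

Suppose this fails for a sequence $\gamma\to0$. By Carathéodory's theorem we may keep at most $n+1$ indices in each family, in their original order. A subsequence converges to a family with $\langle\nu_l,v_l\rangle\ge\frac12$ and $\langle\nu_l,v_{l'}\rangle\ge0$ for $l<l'$, for which a convex combination $\sum t_lv_l$ vanishes. Taking the inner product with $\nu_l$, where $l$ is the first index with $t_l>0$, gives a contradiction. $\square$

## 3. Inexact Boosted Difference of Convex Algorithm

**Algorithm 1: iBDCA**

**Step 1.** Choose $\sigma\in[0,\rho)$ and put $\kappa:=\rho-\sigma$. Choose $\alpha\in(0,2\kappa)$, $\bar\lambda>0$, $\beta\in(0,1)$ and $x_0\in\mathbb R^n$. Put $k:=0$.

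**Step 2.** Choose $w_k\in\partial h(x_k)$ and any $y_k$ with $\|\nabla g(y_k)-w_k\|\le\sigma\|y_k-x_k\|$.

**Step 3.** Put $d_k:=y_k-x_k$. If $d_k=0$, return $x_k$.

**Step 4.** Let $\lambda_k$ be the first of $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ such that $\phi(y_k+\lambda_kd_k)\le\phi(y_k)-\frac\alpha2\lambda_k\|d_k\|^2$.

**Step 5.** Put $x_{k+1}:=y_k+\lambda_kd_k$, increase $k$ by one, and return to Step 2.

The method of Bui et al. (2026) is the case of differentiable $h$ and $\sigma=\rho/2$. We write

$$e_k:=\nabla g(x_k)-w_k\in\partial\phi(x_k).$$

If the algorithm stops, then $e_k=0$, and we extend $\{x_k\}$ and $\{e_k\}$ as constant sequences.

### 3.1. Approximate projections onto nested convex sets

**Definition 3.1.** Let $C\ge1$. A *$C$-chain* consists of points $a_0,\dots,a_N\in\mathbb R^n$ and closed convex sets $K_1\supset\dots\supset K_N$ such that

$$a_{k+1}\in K_{k+1},\qquad\|a_{k+1}-a_k\|\le C\operatorname{dist}(a_k,K_{k+1})\qquad(0\le k<N).$$

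For $i<j$, we put $\delta_{ij}:=\operatorname{dist}(a_i,K_j)$ and $\ell_{ij}:=\sum_{k=i}^{j-1}\|a_{k+1}-a_k\|$.

Every block $a_i,\dots,a_j$ of a $C$-chain is a $C$-chain, and $\delta_{ij}$ is nondecreasing in $j$. If $a_0\in K_N$, the chain is constant.

For $C=1$, the following bound follows from the theory of self-contracted curves (Daniilidis et al., 2015). The idea of bounding length by placing all later points in a uniformly pointed cone goes back to Manselli and Pucci (1991). The new point is to obtain such cones for arbitrary $C$.

**Proposition 3.2.** There is a constant $\Lambda(n,C)$ such that every $C$-chain in $\mathbb R^n$ satisfies

$$\sum_{k=0}^{N-1}\|a_{k+1}-a_k\|\le\Lambda(n,C)\operatorname{dist}(a_0,K_N).$$

*Proof.* An *$m$-disc* with center $z$ and radius $R$ is a set $z+(Z\cap\mathbb B(0,R))$, where $Z$ is a subspace of dimension $m$. We prove the following statement by downward induction on $m$.

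> $(S_m)$ There is $A_m\ge1$, depending only on $n,m,C$, such that $\ell_{0N}\le A_m\|a_0-z\|$ for every $C$-chain whose last set contains an $m$-disc with center $z$ and radius at least $A_m\|a_0-z\|$.

A $0$-disc of any radius is a point, so $(S_0)$ is the proposition. Statement $(S_n)$ holds with $A_n=1$, because then $a_0\in K_N$.

Let $m<n$, assume $(S_{m+1})$, and write $A=A_{m+1}$. Choose an integer $P\ge1$ such that any $P+1$ unit vectors in $\mathbb R^n$ include two at distance at most $1/A$. Put $G:=(4+4C)^P$. For an $m$-disc parallel to $Z$, let $\pi$ be the orthogonal projection onto $Z^\perp$.

**Claim 1.** *If $K_N$ contains an $m$-disc $D$ with center $z$ and radius $R$, and all $a_k$ lie in $\mathbb B(z,R/4)$, then $\|\pi(a_k-z)\|\le G\|a_0-z\|$ for all $k$.*

Take $z=0$, and put $H_k:=\|\pi a_k\|$ and $b_k:=a_k-\pi a_k$. Since $b_k\in D\subset K_{k+1}$, we have $H_{k+1}\le(1+C)H_k$. The claim follows at once if $H_0=0$.

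Suppose that $H_0>0$ and $\max_kH_k>GH_0$. Put $k_0=0$, and let $k_{p+1}$ be the first index $k$ with $H_k\ge4H_{k_p}$. Then $H_{k_{p+1}}\le(4+4C)H_{k_p}$, so the indices $k_0<\dots<k_P$ all exist. By the choice of $P$, two of them, $i<j$, satisfy

$$H_j\ge4H_i,\qquad\|u_i-u_j\|\le1/A,\qquad\text{where }u_k:=\pi a_k/H_k.$$

Consider the $(m+1)$-disc parallel to $Z\oplus\mathbb Ru_j$ with center $z':=b_i+H_iu_j$ and radius $H_i$. Each of its points has the form $b+tH_ju_j$, with $b\in Z$, $\|b-b_i\|\le H_i\le R/16$ and $0\le t\le\frac12$. Moreover,

$$b+tH_ju_j=ta_j+(1-t)\frac{b-tb_j}{1-t},\qquad\Big\|\frac{b-tb_j}{1-t}\Big\|\le2\Big(\frac R4+\frac R{16}+\frac R8\Big)<R.$$

The disc therefore lies in $\operatorname{conv}(D\cup\{a_j\})\subset K_j$. Since $\|a_i-z'\|\le H_i/A$, statement $(S_{m+1})$ applies to $a_i,\dots,a_j$ and gives $\|a_j-a_i\|\le H_i$. This contradicts $H_j\ge4H_i$ and proves Claim 1.

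Take $\gamma=\gamma(n,4G)$ from Lemma 2.4, and fix a finite $\gamma/(8G)$-net $\mathcal N$ of the unit sphere. Define, in this order,

$$Q:=\frac{8CG|\mathcal N|}{\gamma},\qquad Q':=C+(1+C)Q,\qquad\varepsilon:=\frac{\gamma}{8(Q'+2)}.$$

**Claim 2.** *Under the hypotheses of Claim 1, suppose also that $\|\pi(a_k-z)\|\le\varepsilon R$ for all $k$. Then $\ell_{ij}\le Q\delta_{ij}$ for all $i<j$.*

We keep $z=0$ and the notation $b_k$, and use induction on $j-i$. The case $j-i=1$ holds because $Q\ge C$. For $j-i\ge2$, the induction hypothesis gives

$$\ell_{ij}\le C\delta_{ij}+Q\delta_{i+1,j}\le Q'\delta_{ij}.$$

Thus we already have the weaker estimate

$$\ell_{kl}\le Q'\delta_{kl}\qquad(i\le k<l\le j). \tag{3.1}$$

In particular, we may assume $\delta_{ij}>0$.

Fix $i\le k<l\le j$ with $\delta:=\delta_{kl}>0$. Let $p$ be the projection of $a_k$ onto $K_l$, and put $\nu_{kl}:=(p-a_k)/\delta$. Then

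$$\langle\nu_{kl},a-a_k\rangle\ge\delta\quad\text{for all }a\in K_l. \tag{3.2}$$

The set $K_l$ contains the disc $D_k$ parallel to $Z$ with center $b_k$ and radius $R/2$, and $\delta\le\|a_k-b_k\|\le\varepsilon R$. We use this disc twice.

First, put $t:=\delta/(\varepsilon R)\le1$. The disc $(1-t)p+tD_k$ lies in $K_l$ and has radius $\delta/(2\varepsilon)$, and its center is within $2\delta$ of $a_k$. By (3.1), the points $a_k,\dots,a_l$ are within $(Q'+2)\delta\le\delta/(8\varepsilon)$ of this center. Claim 1, applied to this block and this disc, yields

$$\operatorname{diam}\{\pi a_k,\dots,\pi a_l\}\le4G\delta_{kl}. \tag{3.3}$$

Second, applying (3.2) to the points of $D_k$ shows that the component of $\nu_{kl}$ in $Z$ has norm at most $2\varepsilon$. With (3.1) and (3.2), this gives

$$\langle\nu_{kl},\pi(a_{l'}-a_k)\rangle\ge\delta_{kl}-2\varepsilon Q'\delta_{kl'}\ge\delta_{kl}-\gamma\delta_{kl'}\qquad(l\le l'\le j). \tag{3.4}$$

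Now let $k\in\{i,\dots,j-1\}$ satisfy $a_{k+1}\ne a_k$, so that $\delta_{kl}>0$ for all $l>k$. By (3.3) and (3.4), Lemma 2.4 applies to the vectors $v_l=\pi(a_l-a_k)/\delta_{kl}$ and $\nu_{kl}$, for $k<l\le j$. Replace the resulting unit vector by a nearest point $u(k)\in\mathcal N$. Then

$$\langle u(k),\pi(a_l-a_k)\rangle\ge\frac\gamma2\delta_{kl}\ge\frac\gamma{2C}\|a_{k+1}-a_k\|\qquad(k<l\le j). \tag{3.5}$$

Fix $u\in\mathcal N$. Let $k_1<\dots<k_q$ be the indices with $u(k)=u$, if there are any, and put $k_{q+1}=j$. Sum (3.5) over the pairs $(k_r,k_{r+1})$ and use (3.3) for the block from $i$ to $j$:

$$\frac\gamma{2C}\sum_{r=1}^q\|a_{k_r+1}-a_{k_r}\|\le\langle u,\pi(a_j-a_{k_1})\rangle\le4G\delta_{ij}.$$

Summing over $u\in\mathcal N$ gives $\ell_{ij}\le Q\delta_{ij}$, which proves Claim 2.

Finally, put $A_m:=\max\{G/\varepsilon,\,4(1+C)(1+Q)\}$. Let $K_N$ contain an $m$-disc with center $z$ and radius $R\ge A_m\|a_0-z\|$. We may assume $a_0\ne z$. Let $j$ be the largest index such that $a_0,\dots,a_j\in\mathbb B(z,R/4)$. By Claim 1, this block satisfies the hypothesis of Claim 2, so its length is at most $Q\|a_0-z\|$. If $j<N$, then

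$$\|a_{j+1}-z\|\le(1+C)\|a_j-z\|\le(1+C)(1+Q)\|a_0-z\|\le R/4,$$

contrary to the choice of $j$. Hence $j=N$, and $(S_m)$ follows because $Q\le A_m$. $\square$

The constant must depend on the dimension. Let $n\ge2$, let $u_0,\dots,u_{n-1}$ be orthonormal, and put $a_k=(C^2-1)^{k/2}u_k$ and $K_k=\operatorname{span}\{u_k,\dots,u_{n-1}\}$. This $C$-chain shows that $\Lambda(n,C)\ge(C^2-1)^{(n-1)/2}$.

### 3.2. Analysis of Convergence

The first estimates are variants of those in Bui et al. (2026). Ferreira et al. (2024) observed that $d_k$ remains a descent direction at $y_k$ for every tolerance below $\rho$.

**Proposition 3.3.** The line search terminates, and

$$\langle e_k,d_k\rangle\le-\kappa\|d_k\|^2,\qquad\phi(x_k+t'd_k)\le\phi(x_k+td_k)-\kappa(t'-t)\|d_k\|^2 \tag{3.6}$$

for $0\le t\le t'\le1$. In particular, $\phi(x_{k+1})\le\phi(y_k)\le\phi(x_k)-\kappa\|d_k\|^2$ and $d_k\to0$. If $\nabla g$ is $L$-Lipschitz on $U$ and $x_k,y_k\in U$, then

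$$\|e_k\|\le2L\|d_k\|. \tag{3.7}$$

*Proof.* Let $t\in[0,1]$ and $w\in\partial h(x_k+td_k)$, with $w=w_k$ if $t=0$. Write

$$\nabla g(x_k+td_k)-w=[\nabla g(x_k+td_k)-\nabla g(y_k)]+[\nabla g(y_k)-w_k]+[w_k-w].$$

By strong monotonicity and Step 2, the inner product of this vector with $d_k$ is at most

$$\big(-(1-t)\rho+\sigma-t\rho\big)\|d_k\|^2=-\kappa\|d_k\|^2.$$

This gives the first inequality in (3.6). It also bounds the right derivative of the locally Lipschitz function $t\mapsto\phi(x_k+td_k)$ on $(0,1]$. Integration gives the second inequality. The case $t=1$ shows that Step 4 terminates, since $\alpha/2<\kappa$.

As $\phi$ is bounded below, $d_k\to0$. The decomposition at $t=0$ gives $\|e_k\|\le(L+\sigma)\|d_k\|\le2L\|d_k\|$. $\square$

The next proposition compares one step with the distance to a lower level set. Some care is needed because $\partial h$ may vary abruptly.

**Proposition 3.4.** Let $\nabla g$ be $L$-Lipschitz on $U$, and put $s:=\kappa/(16L)$ and $c:=s^4$. Suppose that $d_k\ne0$, that $(x_k,e_k)$ satisfies (E), and that

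$$\mathbb B(x_k,3\|d_k\|/s^2)\subset U,\qquad9M\|d_k\|\le c. \tag{3.8}$$

Then there are $z\in U$ with $\phi(y_k)<\phi(z)<\phi(x_k)$ and $e\in\partial\phi(z)$ such that $e$ is a positive multiple of $x_k-z$, and

$$c\|d_k\|\le\|x_k-z\|\le\|d_k\|,\qquad\phi(z)-\phi(y_k)\ge c\|e\|\|d_k\|. \tag{3.9}$$

*Proof.* Write $x,y,d$ for $x_k,y_k,d_k$, and put $\ell:=\|d\|$, $u:=e_k/\|e_k\|$ and $b:=\phi(x+sd)$. Note that $s\le1/16$. Proposition 3.3 gives

$$\langle u,d\rangle\le-8s\ell,\qquad\phi(x)-b\ge s\kappa\ell^2,\qquad b-\phi(y)\ge\kappa\ell^2/2. \tag{3.10}$$

Let $z$ be a point of $\{\phi\le b\}$ nearest to $x$. Then $\phi(z)=b$ and $0<r:=\|x-z\|\le s\ell$. Take any $e\in\partial\phi(z)$. By (2.1),

$$\langle e,x-z\rangle\ge s\kappa\ell^2-Ls^2\ell^2/2\ge s\kappa\ell^2/2,$$

so $e\ne0$. If $\langle e,v\rangle<0$, then (2.1) gives $\phi(z+tv)\le b$ for small $t>0$, and the choice of $z$ forces $\langle x-z,v\rangle\le0$. It follows that

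$$e=\Gamma\nu,\qquad\text{where }\Gamma:=\|e\|,\quad\nu:=(x-z)/r,$$

and $\Gamma r\ge s\kappa\ell^2/2$. Put $T:=\ell/s^2$.

*Case 1: $\Gamma\le LT$.* The last inequality and (3.10) give $r\ge8s^4\ell$ and $b-\phi(y)\ge8s^3\Gamma\ell$. These imply (3.9).

*Case 2: $\Gamma>LT$.* The point $p:=z+T(u-\nu)$ satisfies $\|p-x\|\le3T$ and $\langle\nu,p-z\rangle=-\|p-z\|^2/(2T)$. Thus $p\in U$, and (2.1) at $z$ gives $\phi(p)\le b<\phi(x)$. Applying (E) at $(x,e_k)$, we obtain

$$T(1-\langle u,\nu\rangle)-r\le\langle u,p-x\rangle\le9MT^2.$$

By (3.8),

$$\|u-\nu\|^2\le2r/T+18MT\le2s^3+2s^2\le4s^2.$$

Hence $\langle\nu,d\rangle\le-6s\ell$. Now apply (2.1) at $z$ to the points $x+sd$ and $y$, using $L<\Gamma s^2/\ell$:

$$0=\phi(x+sd)-b\le\Gamma\,(r-6s^2\ell+2s^4\ell),$$

$$\phi(y)-b\le\Gamma\,(r-6s\ell+2s^2\ell).$$

The first inequality gives $r\ge4s^2\ell$. The second, with $r\le s\ell$, gives $b-\phi(y)\ge3s\Gamma\ell$. Again (3.9) holds. $\square$

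We can now prove the main theorem. Part (iii) recovers the known rates and is included for comparison.

**Theorem 3.5.** Let $x^*$ be a cluster point of a sequence $\{x_k\}$ generated by Algorithm 1, and put $\phi^*:=\phi(x^*)$. Suppose that $\nabla g$ is Lipschitz near $x^*$ and that $\phi$ has the relaxed KL property at $x^*$. Then the following hold.

(i) The whole sequence converges to $x^*$, the point $x^*$ is stationary, and

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,\qquad\sum_{k=0}^\infty\|e_k\|<\infty,\qquad\min_{j\le k}\|e_j\|=o(1/k).$$

(ii) There is $C_0>0$ such that, for all large $k$,

$$\|x_k-x^*\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le C_0\Big(\operatorname{dist}\big(x_k,\{\phi\le\phi^*\}\big)+\psi\big(\phi(x_k)-\phi^*\big)\Big).$$

(iii) Suppose that $\phi$ has the Łojasiewicz property at $x^*$ with exponent $\theta$. If $\theta=0$, the algorithm stops. If $0<\theta\le\frac12$, then $\|x_k-x^*\|$ and $\phi(x_k)-\phi^*$ are $O(q^k)$ for some $q\in(0,1)$. If $\frac12<\theta<1$, they are $O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$ and $O\big(k^{-\frac1{2\theta-1}}\big)$, respectively.

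*Proof.* All assertions are clear if the algorithm stops, so assume that it does not. Translate so that $x^*=0$ and $\phi^*=0$. By Proposition 3.3, $\phi(x_k)$ decreases strictly to $0$ and $d_k\to0$.

Shrink $U$ so that its radius $\varepsilon$ is at most $1$ and $\nabla g$ is $L$-Lipschitz on it. There is $k_0$ such that, whenever

$$k\ge k_0\quad\text{and}\quad\|x_k\|\le\varepsilon/2, \tag{3.11}$$

we have $\phi(x_k)<\eta$, $x_{k+1}\in U$, and (3.8).

We use the classical lift to a paraboloid, which turns balls into half-spaces, and add one coordinate for $\psi$. For $p\in U$ with $\phi(p)<\eta$, and for large $k$, define

$$\Phi(p):=\big(p,\ \|p\|^2,\ \psi(\max\{\phi(p),0\})\big)\in\mathbb R^{n+2},$$

$$K_k:=\overline{\operatorname{conv}}\,\{\Phi(p):p\in U,\ \phi(p)\le\phi(x_k)\}.$$

The sets $K_k$ are nested. Let $k$ satisfy (3.11), and put

$$\delta_k:=\operatorname{dist}(\Phi(x_k),K_{k+1}),\qquad\Delta_k:=\psi(\phi(x_k))-\psi(\phi(x_{k+1})).$$

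The last coordinate shows that $\delta_k\ge\Delta_k$. With $c$ as in Proposition 3.4, we claim that

$$\delta_k\ge\frac{c}{2(1+3M)}\|d_k\|. \tag{3.12}$$

If $(x_k,e_k)$ satisfies (KL), then concavity and Proposition 3.3 give

$$\Delta_k\ge\frac{\phi(x_k)-\phi(x_{k+1})}{\|e_k\|}\ge\frac\kappa{2L}\|d_k\|\ge c\|d_k\|. \tag{3.13}$$

Otherwise $(x_k,e_k)$ satisfies (E). Take $(z,e)$ from Proposition 3.4. Since $0<\phi(z)<\eta$, this pair also satisfies (KL) or (E).

If $(z,e)$ satisfies (KL), then by concavity and (3.9),

$$\Delta_k\ge\psi(\phi(z))-\psi(\phi(y_k))\ge\frac{\phi(z)-\phi(y_k)}{\|e\|}\ge c\|d_k\|.$$

If $(z,e)$ satisfies (E), consider the affine function on $\mathbb R^{n+2}$ given by

$$\mathcal A(p,t,t'):=\Big\langle\frac e{\|e\|},p-z\Big\rangle-M\big(t-2\langle p,z\rangle+\|z\|^2\big).$$

It is $(1+3M)$-Lipschitz. It is nonpositive on $K_{k+1}$, by (E) and $\phi(x_{k+1})<\phi(z)$. With $r=\|x_k-z\|$, relations (3.8) and (3.9) give

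$$\mathcal A(\Phi(x_k))=r-Mr^2\ge r/2\ge c\|d_k\|/2.$$

This proves (3.12) in every case. Consequently,

$$\|\Phi(x_{k+1})-\Phi(x_k)\|\le3(1+\bar\lambda)\|d_k\|+\Delta_k\le C\delta_k,$$

where $C:=1+6(1+\bar\lambda)(1+3M)/c$.

Suppose that (3.11) holds for $k=i,\dots,j-1$. Then $\Phi(x_i),\dots,\Phi(x_j)$ is a $C$-chain. Its last set contains $\Phi(p)$ for every $p\in U$ with $\phi(p)\le0$. For such $p$, Proposition 3.2 with $\Lambda=\Lambda(n+2,C)$ gives

$$\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|\le\Lambda\big(3\|x_i-p\|+\psi(\phi(x_i))\big). \tag{3.14}$$

Since $0$ is a cluster point, we can choose $i\ge k_0$ with

$$(1+3\Lambda)\|x_i\|+\Lambda\psi(\phi(x_i))\le\varepsilon/2.$$

By induction on $j$, inequality (3.14) with $p=0$ shows that $\|x_j\|\le\varepsilon/2$ for all $j\ge i$. The sequence therefore has finite length and converges to $0$.

By (3.7) and $\|d_k\|\le\|x_{k+1}-x_k\|$, the series $\sum\|e_k\|$ converges. Its sums over $k/2\le j\le k$ tend to zero, so $\min_{j\le k}\|e_j\|=o(1/k)$. Since $w_k\to\nabla g(0)$ and $\partial h$ has a closed graph, the limit is stationary. This proves (i).

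For large $i$, a point $p$ of $\{\phi\le0\}$ nearest to $x_i$ lies in $U$. Letting $j\to\infty$ in (3.14) proves (ii).

For (iii) we use the standard argument; see Aragón-Artacho et al. (2018). Put $f_k=\phi(x_k)$. Inequality (3.13) now holds for all large $k$, so $\|x_k\|=O(f_k^{1-\theta})$. Proposition 3.3 and (KL) give $f_k-f_{k+1}\ge c'f_k^{2\theta}$ for some $c'>0$. This is impossible for $\theta=0$, and it gives geometric decay for $0<\theta\le\frac12$. For $\theta>\frac12$, convexity of $t^{1-2\theta}$ yields $f_{k+1}^{1-2\theta}-f_k^{1-2\theta}\ge(2\theta-1)c'$, and the rates follow. $\square$

The proof uses Step 4 only through $0\le\lambda_k\le\bar\lambda$ and $\phi(x_{k+1})\le\phi(y_k)$. The theorem thus also holds without boosting, and for any monotone line search with bounded steps.

### 3.3. Quasiconvex objectives and a counterexample

For quasiconvex objectives, the estimates are global and the cluster point assumption can be dropped.

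**Corollary 3.6.** Let $\nabla g$ be $L$-Lipschitz on $\mathbb R^n$, and let $\phi$ be quasiconvex with a minimizer. Put $D_0:=\operatorname{dist}(x_0,\operatorname{argmin}\phi)$. Every sequence generated by Algorithm 1 converges to a stationary point $x^*$, and

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le\Lambda D_0,\qquad\min_{j<k}\|e_j\|\le\frac{2L\Lambda D_0}k\quad(k\ge1),$$

where $\Lambda$ depends only on $n$, $L/\kappa$ and $\bar\lambda$. If $\phi$ is convex, then $x^*$ is a minimizer, and $\phi(x_k)-\min\phi$ is $o(1/k)$ and at most $2L\Lambda^2D_0^2/k$.

*Proof.* By the proof of Proposition 2.3, every pair satisfies (E) with $U=\mathbb R^n$ and $M=0$. Let $K_k=\{\phi\le\phi(x_k)\}$. If $d_k\ne0$, apply (E) to the pair $(z,e)$ of Proposition 3.4. This gives

$$\operatorname{dist}(x_k,K_{k+1})\ge\|x_k-z\|\ge c\|d_k\|.$$

Every initial block of $\{x_k\}$ is therefore a $C$-chain with $C=(1+\bar\lambda)/c$, and all its sets contain $\operatorname{argmin}\phi$. Proposition 3.2 and (3.7) give the two bounds. Stationarity follows as in Theorem 3.5.

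If $\phi$ is convex, (2.1) forces each $e\in\partial\phi(x)$ to equal every convex subgradient of $\phi$ at $x$. Thus $x^*$ is a minimizer and, for $j<k$,

$$\phi(x_k)-\min\phi\le\phi(x_j)-\phi(x^*)\le\|e_j\|\|x_j-x^*\|\le\Lambda D_0\|e_j\|.$$

Minimizing over $j$ gives the explicit bound, and $\sum\|e_j\|<\infty$ gives the rate $o(1/k)$. $\square$

Finally, the constant $M$ in Definition 2.2 cannot be replaced by any function of the objective gap that tends to infinity.

**Proposition 3.7.** Fix $\rho$ and the parameters of Algorithm 1, with $\sigma>0$. Let $\mu:(0,\infty)\to(0,\infty)$ satisfy $\mu(t)\to\infty$ as $t\downarrow0$. There is a problem $(\mathcal P)$ on $\mathbb R^2$, with $\min\phi=0$ and with $C^\infty$ components having Lipschitz gradients, such that:

1. (E) holds with $U=\mathbb R^2$ and $M=\mu(\phi(x))$ whenever $\phi(x)>0$ is small enough;
2. some bounded run of Algorithm 1 has every point of the unit circle as a cluster point.

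*Proof.* We use a spiral in the spirit of the example in Absil et al. (2005). In polar coordinates $(r,\vartheta)$, put $u=1/(r-1)$ and

$$\phi_0:=\exp\big(-u-\sin(\vartheta-u)\big)\ \text{ for }r>1,\qquad\phi_0:=0\ \text{ for }r\le1.$$

This function is $C^\infty$ and bounded. Its first and second derivatives are bounded and vanish on the unit circle.

In the variables $(u,\vartheta)$ we have $(\partial_u+\partial_\vartheta)\phi_0=-\phi_0$. The vector field $\partial_u+\partial_\vartheta$ has Euclidean length at most $3$ for $1<r\le2$, so $\|\nabla\phi_0\|\ge\phi_0/3$ there. For $r\ge2$ we have $\phi_0\ge\exp(-2)$.

Let $L_0$ be a Lipschitz constant of $\nabla\phi_0$. If $\phi_0(p)<\phi_0(x)$, then $\langle\nabla\phi_0(x),p-x\rangle\le\frac{L_0}2\|p-x\|^2$. Hence $\phi_0$ satisfies (E) with $M=2L_0/\phi_0(x)$ whenever $0<\phi_0(x)<\exp(-2)$.

Choose $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=0$ and $\chi'>0$ on $(0,\infty)$, decaying so fast at $0$ that $\mu(\chi(t))\ge2L_0/t$ for small $t>0$. Put

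$$\phi:=\chi\circ\phi_0,\qquad L:=\rho+\sup\|\nabla^2\phi\|,\qquad g:=\frac L2\|\cdot\|^2,\qquad h:=g-\phi.$$

Composition with $\chi$ preserves sublevel sets and gradient directions, so the first assertion holds.

On the spiral $\vartheta=u$ we have $\partial_u\phi=0$ and $\partial_\vartheta\phi<0$. As $u\to\infty$, the spiral has bounded curvature, and the angle between its tangent and $-\nabla\phi$ tends to zero. Given $x_k$ on the spiral, let $x_{k+1}$ be the first later point of the spiral at distance $(1+\bar\lambda)\|\nabla\phi(x_k)\|/L$ from $x_k$. Put $d_k=(x_{k+1}-x_k)/(1+\bar\lambda)$ and $y_k=x_k+d_k$.

As $u(x_k)\to\infty$, both $d_k$ and the Hessian of $\phi$ on $[x_k,x_{k+1}]$ tend to zero. Therefore

$$\nabla g(y_k)-\nabla h(x_k)=Ld_k+\nabla\phi(x_k)=o(\|d_k\|),$$

$$\phi(y_k+\bar\lambda d_k)-\phi(y_k)=-\bar\lambda\,(L+o(1))\|d_k\|^2.$$

Since $\sigma>0$ and $L>\alpha/2$, Step 2 admits $y_k$ and Step 4 accepts $\bar\lambda$ at every iteration, provided that $u(x_0)$ is large. The gradient does not vanish on the spiral, so $u(x_k)\to\infty$. The increments of $u(x_k)$ tend to zero, and the second assertion follows. $\square$

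## 4. Conclusion

We have weakened the hypothesis under which iBDCA is known to converge. The results are as follows.

- If the iterates cluster at a point near which $\nabla g$ is Lipschitz, they converge with finite length, provided that the KL inequality holds at those nearby points of higher value where a uniform exterior ball inequality fails.
- If $\phi$ is quasiconvex with a minimizer and $\nabla g$ is globally Lipschitz, every run converges to a stationary point. Its length is at most a constant times the initial distance to the minimizers.
- The radius of the exterior balls cannot be allowed to tend to zero with the objective gap, however slowly.

The rates under the full Łojasiewicz property are unchanged. The constant produced by Proposition 3.2 grows very quickly with the dimension, and we have not determined its true order. Nonsmooth first components and nonmonotone line searches are not covered by this analysis.
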